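# Tails, Grand Lebesgue Space norms and Orlicz norms for random variables without regularity of the generating function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\psi$ be any generating function with $\psi\ge\psi(1)=1$ and $\psi(p)\to\infty$. It may be infinite beyond a finite point, and no convexity or other regularity is assumed. On an atomless probability space we express the Grand Lebesgue Space norm through the tail function, with absolute constants. Within absolute factors we also find the supremum of $\mathbf E\Phi(|\xi|)$ on the unit ball, for every Borel $\Phi\ge0$, and the best constants between the tail, Grand Lebesgue and Orlicz norms. This yields a necessary and sufficient condition for a Grand Lebesgue Space to be an Orlicz space, and another for it to be described by one tail bound. The latter condition is extended to random vectors with log-convex bounds on mixed moments.

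## 1. Definitions. Notation. Earlier work. The problem.

Throughout, $(\Omega,\mathcal B,\mathbf P)$ is an atomless probability space. For a random variable (r.v.) $\xi$ put
$$|\xi|_p=(\mathbf E|\xi|^p)^{1/p},\qquad T_\xi(u)=\mathbf P(|\xi|>u).$$
The Young–Fenchel transform is $f^*(y)=\sup_x(xy-f(x))$, with $f=+\infty$ outside its domain.

Let $\Psi$ be the set of all functions $\psi:[1,\infty)\to[1,\infty]$ such that $\psi(1)=1$ and $\psi(p)\to\infty$ as $p\to\infty$. Put $b=\sup\{p:\psi(p)<\infty\}$. The Grand Lebesgue Space (GLS) $G\psi$ has the norm
$$\|\xi\|_G=\sup_{p:\,\psi(p)<\infty}|\xi|_p/\psi(p).$$
Define
$$h(p)=p\ln\psi(p),\qquad N(u)=\sup_{p\ge1}\big(u/\psi(p)\big)^p=\exp h^*(\ln u).\tag{1.1}$$
By Markov's inequality,
$$\|\xi\|_G\le1\ \Longrightarrow\ T_\xi(u)\le1/N(u),\quad u>0.\tag{1.2}$$

**Our goal is to find, for every $\psi\in\Psi$, the tail condition that is equivalent to $\xi\in G\psi$, and to determine how much is lost in passing between tail, moment and Orlicz bounds.**

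*Constants written as numbers are absolute. Inequalities are understood in $[0,\infty]$.*

We start from the paper of Kozachenko, Ostrovsky and Sirota [10], which continues [9]. For $b=\infty$ and convex $h$, its Theorem 4.1 reverses (1.2) under a growth condition on a derivative (see Counterexample 4.1 below for the form of that condition). Its Proposition 5.2 reaches the Orlicz norm under a condition that forces $\psi$ to grow at most polynomially. The case $b<\infty$ and the case of random vectors are left open there. Ostrovsky and Sirota [11] gave examples with $b<\infty$ in which (1.2) cannot be reversed, and asked for one with $b=\infty$.

Related questions arise in extrapolation theory. Astashkin and Lykov [2] gave sufficient conditions, necessary in some cases, for a Marcinkiewicz space to be described by $L_p$ norms. The survey [3, Remark 3 and Section 6.1] discusses Orlicz spaces as well, and reports positive results for weights of doubly exponential type.

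For $b<\infty$ and power blow-up of $\psi$, Fiorenza and Karadzhov [7] described the norm by the decreasing rearrangement. Farroni, Fiorenza and Giova [6] extended that formula to doubling weights and showed that doubling is needed for it.

Our results for r.v. hold for all $\psi\in\Psi$.

- Theorem 4.1 describes $\|\xi\|_G$ by $T_\xi$, with constants $1/e$ and $12$. It includes the case $b<\infty$.
- Theorem 5.1 evaluates $\sup\{\mathbf E\Phi(|\xi|):\|\xi\|_G\le1\}$ within an absolute factor.
- Theorems 4.2 and 5.2 evaluate the three best constants between the tail, GLS and Orlicz norms within absolute factors.
- Theorem 5.3 decides when $G\psi$ is an Orlicz space. The answer does not depend on the growth of $\psi$ alone.

As a corollary, (1.2) is reversible exactly when the convex regularization of $h$ grows at most exponentially. The sufficiency of this condition is essentially contained in the works cited above, and we claim no novelty for it. Section 6 treats random vectors.

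## 2. Grand Lebesgue Spaces and their Young–Orlicz function.

The definition of $\Psi$ involves no real restriction. A generating function with positive finite infimum can be divided by that infimum. Setting $\psi(1)=1$ then does not change the norm, since $|\xi|_1\le|\xi|_p$. If $\liminf_{p\to\infty}\psi(p)<\infty$, the space is $L_\infty$.

Fix $\psi\in\Psi$. The function $N$ is finite, convex and strictly increasing, and $N(u)=u$ on $[0,1]$. The function
$$g(y)=h^*(y)=\ln N(e^y)$$
is finite and convex, and $g(y)=y$ for $y\le0$. Put
$$\bar h=g^*=h^{**},\qquad \bar\psi(p)=\exp(\bar h(p)/p).$$
If $h$ is convex and lower semicontinuous, then $\bar h=h$ by the Fenchel–Moreau theorem.

Introduce the tail quasi-norm and the Orlicz norm
$$\|\xi\|_T=\inf\{K>0:T_\xi(Ku)\le1/N(u)\ \ \forall u>0\},\qquad
\|\xi\|_N=\inf\{K>0:\mathbf EN(|\xi|/K)\le1\}.$$
Denote the corresponding spaces by $\mathcal T_N$ and $L_N$. By (1.1) and (1.2),
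$$\|\xi\|_T\le\|\xi\|_G\le\|\xi\|_N.$$
Let $C_{TG},C_{GN},C_{TN}\in[1,\infty]$ be the best constants in
$$\|\xi\|_G\le C_{TG}\|\xi\|_T,\qquad\|\xi\|_N\le C_{GN}\|\xi\|_G,\qquad\|\xi\|_N\le C_{TN}\|\xi\|_T.$$
Let $\theta\ge1$ be a r.v. with $T_\theta=\min(1,1/N)$. Then $\|\theta\|_T=1$, and stochastic domination gives
$$C_{TG}=\|\theta\|_G,\qquad C_{TN}=\|\theta\|_N.\tag{2.1}$$

We shall also use the functional
$$\mu(\xi)=\sup_{p:\,\psi(p)<\infty}\mathbf E|\xi|^p/\psi(p)^p.$$
Clearly $\|\xi\|_G\le1$ if and only if $\mu(\xi)\le1$. Also $\mu(\xi/K)\le\mu(\xi)/K$ for $K\ge1$.

Call $M(u)=cu^p$, with $c>0$ and $p\ge1$, a *power minorant* if $M\le N$ on $(0,\infty)$. This is equivalent to $c\le e^{-\bar h(p)}$.

**Lemma 2.1.** *For every power minorant $M$ one has $\mathbf EM(|\xi|)\le\mu(\xi)$.*

**Proof.** We may assume $0<\mu(\xi)<\infty$. The function $\Lambda(p)=\ln\mathbf E|\xi|^p$, $p\ge1$, is convex by Hölder's inequality and lower semicontinuous by Fatou's lemma. It satisfies $\Lambda\le h+\ln\mu(\xi)$. Hence $\Lambda=\Lambda^{**}\le\bar h+\ln\mu(\xi)$. ∎

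## 3. Auxiliary estimates: blocks of the Young–Fenchel transform.

We cut the half-line into maximal intervals on which $N$ is a power function up to the factor $e$. The use of successive tangent lines for this purpose is known in function theory. Our construction is a version of the one of Abakumov and Doubtsov [1]; see also Erdős and Kővári [5].

Put $y_1=0$. Given a finite $y_k$, define
$$p_k=\inf_{y>y_k}\frac{g(y)-g(y_k)+1}{y-y_k},\qquad \lambda_k(y)=g(y_k)-1+p_k(y-y_k),$$
$$y_{k+1}=\sup\{y:g(y)\le\lambda_k(y)+1\}.\tag{3.1}$$
The process stops if $y_{k+1}=\infty$. Sums and suprema over $k$ run over the indices for which $p_k$ is defined. Put $p_0=1$ and, for $k\ge1$,
$$I_k=[y_k,y_{k+1}),\qquad \ell_k=p_k(y_{k+1}-y_k).$$

**Lemma 3.1.** *Let $k\ge1$.*

*(a) $\lambda_k\le g$ on $\mathbb R$, and $g\le\lambda_k+1$ on $I_k$.*

*(b) If $I_k$ is bounded, then $g-\lambda_k$ equals $1$ at both endpoints and vanishes at an interior point $z_k$.*

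*(c) If $I_k$ is bounded, $\lambda$ is affine and $g-\lambda$ is monotone on $I_k$, then the values of $g-\lambda$ at the endpoints differ by at least $1$.*

*(d) $p_k\ge p_{k-1}$. If $I_k$ is bounded, then $(p_k-p_{k-1})\ell_k\ge1$.*

**Proof.** (a) For $y>y_k$, the inequality $\lambda_k(y)\le g(y)$ follows from the definition of $p_k$. For $y\le y_k$ it follows from convexity and $p_k\ge g'(y_k+)$. The convex function $D_k=g-\lambda_k$ equals $1$ at $y_k$, so it is at most $1$ on $I_k$.

(b) We have $D_k>1$ beyond $y_{k+1}$. Hence $D_k(y_{k+1})=1$, and $D_k$ grows at least linearly. The continuous function $D_k(y)/(y-y_k)$ on $(y_k,\infty)$ is therefore bounded away from zero near both ends. Its infimum is $0$ by the definition of $p_k$. So it vanishes at some point $z_k$, which must lie in $(y_k,y_{k+1})$.

(c) By (b), the chord of $g-\lambda$ over $I_k$ is $\lambda_k+1-\lambda$. At $z_k$ this chord exceeds $g-\lambda$ by $1$. So the larger endpoint value is at least $(g-\lambda)(z_k)+1$. By monotonicity, the smaller one is at most $(g-\lambda)(z_k)$.

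(d) The number $p_{k-1}$ is the slope of a chord of $g$ ending at $y_k$. Hence $p_{k-1}\le g'(y_k+)\le p_k$. If $I_k$ is bounded, then
$$g(y_k)+p_{k-1}(z_k-y_k)\le g(z_k)=g(y_k)-1+p_k(z_k-y_k).$$
It remains to note that $z_k-y_k\le\ell_k$. ∎

By (b) and by (c) with $\lambda=0$,
$$\ell_k=g(y_{k+1})-g(y_k)\ge1,\qquad g(y_k)\ge k-1.\tag{3.2}$$
Thus the intervals $I_k$ partition $[0,\infty)$. Let $\tilde g=\lambda_k+1$ on $I_k$. This is a continuous broken line with nondecreasing slopes $p_k$, and
$$\tilde g(0)=0,\qquad \tilde g-1\le g\le\tilde g\quad\text{on }[0,\infty).\tag{3.3}$$
If $b=\infty$, then $g(y)/y\to\infty$, so all $I_k$ are bounded and $p_k\to\infty$. If $b<\infty$, then $g(y)\le by$ for $y\ge0$, so $p_k\le b$.

We return to the variable $u$. Put $u_0=0$ and $M_0(u)=u$. For $k\ge1$ put $u_k=e^{y_k}$ and $M_k(u)=e^{\lambda_k(\ln u)}$. The intervals
$$J_k=[u_k,u_{k+1}),\qquad k\ge0,$$
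will be called the *blocks* of $\psi$. Each $M_k$ is a power minorant with exponent $p_k$, and $N\le eM_k$ on $J_k$. Consequently,
$$N(Ku)\ge M_k(Ku)\ge e^{-1}K^{p_k}N(u),\qquad u\in J_k,\ K>0.\tag{3.4}$$

The next lemma says that a power minorant can be close to $N$ on only a few blocks.

**Lemma 3.2.** *For every power minorant $M$,*
$$\sum_{k\ge1}\ \sup_{J_k}\frac MN\le1+\frac{2e}{e-1}<4.2.$$

**Proof.** The function $D(y)=g(y)-\ln M(e^y)$ is convex and nonnegative. If it attains its minimum over $[0,\infty)$, let $I_m$ contain a minimum point. Otherwise $D$ decreases on $[0,\infty)$. Then Lemma 3.1(c) shows that there are finitely many intervals, and we let $I_m$ be the last one.

In both cases $D$ is nonincreasing to the left of $I_m$ and nondecreasing to the right of it. Lemma 3.1(c) gives $\inf_{I_k}D\ge|k-m|-1$ for $k\ne m$. The sum is therefore at most $1+2\sum_{j\ge0}e^{-j}$. ∎

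Define, with $\inf\emptyset=\infty$,
$$\alpha=\sup_{k\ge1}\ell_k^{1/p_k},\qquad
\beta=\inf\Big\{K\ge1:\sum_{k\ge1}K^{-p_k}\le1\Big\},\qquad
\gamma=\inf\Big\{K\ge1:\sum_{k\ge1}\ell_kK^{-p_k}\le1\Big\},$$
and let $n(p)=\#\{k\ge1:p_k\le p\}$.

**Lemma 3.3.** *(a) $\beta\le2\alpha$ and $\gamma\le2\alpha^2$.*

*(b) $\alpha<\infty$ if and only if*
$$\exists C<\infty\quad\forall p\ge1:\qquad\bar h(p)\le C^p.\tag{3.5}$$

*(c) $\beta<\infty$ if and only if*
$$\exists C<\infty\quad\forall p\ge1:\qquad n(p)\le C^p.\tag{3.6}$$

**Proof.** (a) Let $\alpha<\infty$ and $s\in\{0,1\}$. By Lemma 3.1(d), $\ell_k^s\le(p_k-p_{k-1})\alpha^{(s+1)p_k}$. Hence
$$\sum_{k\ge1}\ell_k^s(2\alpha^{s+1})^{-p_k}\le\sum_{k\ge1}(p_k-p_{k-1})2^{-p_k}\le\int_1^\infty2^{-p}\,dp<1.$$

(b) Let $\alpha<\infty$ and $K=2\alpha^2$. The last display gives $\sum_{p_k<p}\ell_k\le K^p$. By (3.3), for $p\ge1$,
$$\bar h(p)=\sup_{y\ge0}(py-g(y))\le1+\sum_{p_k<p}(p-p_k)(y_{k+1}-y_k)\le1+pK^p\le(2K)^p.$$
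Conversely, assume (3.5) with $C\ge1$. For $y\in I_k$, (3.3) gives
$$(p_k+1)y-\bar h(p_k+1)\le g(y)\le p_ky.$$
Thus $y_{k+1}\le C^{p_k+1}$, and $\ell_k\le p_kC^{2p_k}\le(2C^2)^{p_k}$.

(c) For $K\ge1$ we have $n(p)K^{-p}\le\sum_{k\ge1}K^{-p_k}\le\sum_{j\ge1}n(j+1)K^{-j}$. Both implications follow. ∎

## 4. Main results: the tail function and the Grand Lebesgue Space norm.

*The problem* is to replace the pointwise bound in (1.2) by a condition on $T_\xi$ that can always be reversed. Put
$$\tau_k(\xi)=\int_{J_k}T_\xi(u)\,dN(u),\qquad\tau(\xi)=\sup_{k\ge0}\tau_k(\xi).$$
The Orlicz functional $\mathbf EN(|\xi|)$ is the sum of the numbers $\tau_k(\xi)$. We show that the GLS norm is governed by their supremum.

**Theorem 4.1.** *For every $\psi\in\Psi$ and every r.v. $\xi$,*
$$\frac1e\,\sup_{k\ge0}\int_{J_k}T_\xi\,dN\ \le\ \sup_{p:\,\psi(p)<\infty}\frac{\mathbf E|\xi|^p}{\psi(p)^p}\ \le\ 12\,\sup_{k\ge0}\int_{J_k}T_\xi\,dN.\tag{4.1}$$
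*In particular, the quantity $[\xi]=\inf\{K>0:\tau(\xi/K)\le1\}$ satisfies*
$$e^{-1}[\xi]\le\|\xi\|_G\le12\,[\xi].\tag{4.2}$$

**Proof.** We may assume $\xi\ge0$. By Fubini's theorem,
$$\tau_k(\xi)=\mathbf E\big(N(\min(\xi,u_{k+1}))-N(u_k)\big)_+.\tag{4.3}$$
The expression under the expectation is at most $eM_k(\xi)$, because $N\le eM_k$ on $J_k$ and $M_k$ increases. Lemma 2.1 now gives the left inequality in (4.1).

For the right inequality write $\tau=\tau(\xi)$, and let $k\ge1$. By (3.2), and since $N(u_0)=0$, we have $N(u_{k-1})\le N(u_k)/e$. Therefore
$$\tau\ge\tau_{k-1}(\xi)\ge(1-e^{-1})N(u_k)\,\mathbf P(\xi\ge u_k).$$
Together with (4.3), this gives
$$\mathbf E[N(\xi);\xi\in J_k]\le\tau_k(\xi)+N(u_k)\mathbf P(\xi\ge u_k)\le\Big(1+\frac e{e-1}\Big)\tau\le2.6\,\tau.$$
Let $M(u)=(u/\psi(p))^p$, where $\psi(p)<\infty$. On the initial block,
$$\mathbf E[M(\xi);\xi<1]\le\mathbf E\min(\xi,1)=\tau_0(\xi).$$
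By Lemma 3.2,
$$\mathbf EM(\xi)\le\tau+\sum_{k\ge1}\sup_{J_k}\frac MN\cdot\mathbf E[N(\xi);\xi\in J_k]\le(1+4.2\cdot2.6)\,\tau\le12\,\tau.$$
This proves (4.1). Inequality (4.2) follows because $\mu(\xi/K)\le\mu(\xi)/K$ for $K\ge1$. ∎

We next measure the loss in reversing (1.2).

**Theorem 4.2.** *For every $\psi\in\Psi$,*
$$\alpha/e\le C_{TG}\le12e\,\alpha.\tag{4.4}$$
*If $b=\infty$, the asymptotic loss is given exactly by*
$$\max_{\xi:\ T_\xi\le1/N}\ \limsup_{p\to\infty}\frac{|\xi|_p}{\bar\psi(p)}=\limsup_{k\to\infty}\ell_k^{1/p_k}.\tag{4.5}$$

**Proof.** For $k\ge1$ we have $\mathbf E[N(\theta);\theta\in J_k]=\int_{J_k}dN/N=\ell_k$. Hence (3.4) gives, for every $K>0$,
$$\mathbf E[M_k(\theta/K);\theta\in J_k]\ge e^{-1}\ell_kK^{-p_k},\tag{4.6}$$
$$\tau_k(\theta/K)\le\int_{J_k}\frac{dN(u)}{N(Ku)}\le e\,\ell_kK^{-p_k}.\tag{4.7}$$
Also $\tau_0(\theta/K)\le1$.

If $K=\|\theta\|_G$ is finite, Lemma 2.1 and (4.6) give $\ell_k\le eK^{p_k}\le(eK)^{p_k}$. If $\alpha$ is finite, (4.7) gives $[\theta]\le e\alpha$. Now (4.4) follows from (2.1) and (4.2).

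The maximum in (4.5) is attained at $\theta$. Since $M_k(u)\le(u/\bar\psi(p_k))^{p_k}$, inequality (4.6) gives
$$|\theta|_{p_k}/\bar\psi(p_k)\ge(\ell_k/e)^{1/p_k}.$$
As $p_k\to\infty$, the left side of (4.5) is at least the right side.

Now let $K$ exceed the right side. All $\ell_k$ are finite, so $\mu(\theta/K)<\infty$ by (4.7) and (4.1). By Lemma 2.1, $|\theta|_p/\bar\psi(p)\le K\mu(\theta/K)^{1/p}$, and this tends to $K$. ∎

Call $G\psi$ a *tail class* if there is a function $S$ such that $\xi\in G\psi$ exactly when, for some $K>0$, $T_\xi(Ku)\le S(u)$ for all $u>0$.

**Corollary 4.3.** *For $\psi\in\Psi$ the following are equivalent: $G\psi$ is a tail class; $G\psi=\mathcal T_N$; condition (3.5) holds. In particular, $G\psi$ is never a tail class when $b<\infty$.*

**Proof.** By (2.1), (4.4) and Lemma 3.3(b), each of the last two properties is equivalent to $\theta\in G\psi$. They imply the first, with $S=1/N$.

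Let $G\psi$ be a tail class. We claim that one $K$ serves the whole unit ball. Otherwise there are $\xi_j\ge0$ and $v_j>0$ with $\|\xi_j\|_G\le1$ and $T_{\xi_j}(4^jv_j)>S(v_j)$. Then $\xi=\sum_{j\ge1}2^{-j}\xi_j$ belongs to $G\psi$, but $T_\xi(2^jv_j)>S(v_j)$ for every $j$. This is a contradiction.

Apply the claim to $v\mathbf 1_A$ with $\mathbf P(A)=T_\theta(v)$, whose norm is at most $1$. We get $T_\theta(v)\le S(u)$ whenever $v>Ku$. By continuity $T_\theta(Ku)\le S(u)$, so $\theta\in G\psi$.

Finally, if $b<\infty$, then $\bar h=\infty$ on $(b,\infty)$, and (3.5) fails. ∎

**Example 4.1.** Let $1<b<\infty$ and $h(p)=(b-p)^{-1}-(b-1)^{-1}$ on $[1,b)$. The corresponding weight is not doubling, so the formulas of [6], [7] do not apply. For large $y$,
$$g(y)=by-2\sqrt y+(b-1)^{-1},\qquad g''(y)=\tfrac12y^{-3/2}.$$
The largest gap between $g$ and its chord over an interval of length $w$ lies between $w^2\min g''/8$ and $w^2\max g''/8$. Hence, for large $k$,
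$$4y_k^{3/4}\le y_{k+1}-y_k\le4y_{k+1}^{3/4},$$
and so $y_k\sim k^4$. Since $b<\infty$, membership in $G\psi$ is equivalent to $\mu(\xi)<\infty$. Theorem 4.1 gives
$$\xi\in G\psi\iff\sup_{x\ge1}\int_x^{x+x^{3/4}}e^{by-2\sqrt y}\,T_\xi(e^y)\,dy<\infty.$$

**Counterexample 4.1.** Let $h(p)=e^{p^2}-e$. Then $b=\infty$, $h$ is convex, and (3.5) fails. Thus $\theta$ obeys the tail bound in (1.2), but $\theta\notin G\psi$. This is an example of the kind requested in [11].

Here $(h^*)'(y)\le y$ for $y\ge1$. So the hypothesis $\sup_{p\ge1}[(h^*)'(p)]^{1/p}<\infty$, as printed in [10, Theorem 4.1], is not sufficient. The argument given there suggests that $h'$ was meant in place of $(h^*)'$. For finite convex $h$ that version is equivalent to (3.5), since $h(p)\le(p-1)h'(p)$ and $h'(p)\le h(p+1)$.

## 5. Main results: Grand Lebesgue Spaces and Orlicz norms.

We begin with the extremal problem behind all embeddings of $G\psi$ into Orlicz spaces. For a Borel function $\Phi:[0,\infty)\to[0,\infty]$ put
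$$s_k=\sup_{u\in J_k}\frac{\Phi(u)}{\max(1,N(u))},\qquad\Sigma(\Phi)=\sum_{k\ge0}s_k.$$

**Theorem 5.1.** *For every $\psi\in\Psi$ and every such $\Phi$,*
$$\tfrac16\,\Sigma(\Phi)\le\sup_{\|\xi\|_G\le1}\mathbf E\Phi(|\xi|)\le e\,\Sigma(\Phi).\tag{5.1}$$
*In particular, for a Young function $\Phi$, the inclusion $G\psi\subset L_\Phi$ holds if and only if $\Sigma(\Phi(\cdot/K))<\infty$ for some $K>0$.*

**Proof.** Let $\|\xi\|_G\le1$. The block $J_0$ contributes at most $s_0$ to $\mathbf E\Phi(|\xi|)$. By Lemma 2.1, a block $J_k$ with $k\ge1$ contributes at most $es_k\mathbf EM_k(|\xi|)\le es_k$. This proves the upper bound.

For the lower bound choose any points $v_k\in J_k$, $k\ge0$. Take disjoint events $A_k$ and define $\xi$ by
$$\mathbf P(A_k)=\frac1{6\max(1,N(v_k))},\qquad\xi=\sum_{k\ge0}v_k\mathbf 1_{A_k}.\tag{5.2}$$
Such events exist, since by (3.2) the probabilities add up to at most $(1+\sum_{j\ge0}e^{-j})/6<1$. By Lemma 3.2, every power minorant satisfies $\mathbf EM(\xi)\le(1+4.2)/6<1$. So $\|\xi\|_G\le1$. On the other hand,
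$$\mathbf E\Phi(\xi)\ge\frac16\sum_{k\ge0}\frac{\Phi(v_k)}{\max(1,N(v_k))}.$$
Taking the supremum over the points $v_k$ proves (5.1).

The last assertion follows because an inclusion between Banach function spaces is continuous [4, Chapter 1, Theorem 1.8]. ∎

**Theorem 5.2.** *For every $\psi\in\Psi$,*
$$\frac\beta{6e}\le C_{GN}\le4\beta,\qquad\frac\gamma e\le C_{TN}\le4\gamma.\tag{5.3}$$
*Consequently,*
$$C_{GN}\le22\,C_{TG},\qquad C_{TG}\le C_{TN}\le22\,C_{TG}^2.\tag{5.4}$$
*The exponent $2$ cannot be lowered, whatever absolute factor replaces $22$.*

**Proof.** We have $N\le M_0+e\sum_{k\ge1}M_k$. If $\|\xi\|_G\le1$ and $K>\beta$, Lemma 2.1 gives
$$\mathbf EN(|\xi|/K)\le1+e\sum_{k\ge1}K^{-p_k}<4.$$
By convexity of $N$, $\|\xi\|_N\le4K$.

Next take the r.v. (5.2) with $v_k=u_k$, and let $K>C_{GN}$. By (3.4),
$$1\ge\mathbf EN(\xi/K)\ge\frac1{6e}\sum_{k\ge1}K^{-p_k}\ge\sum_{k\ge1}(6eK)^{-p_k}.$$
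Hence $\beta\le6eK$. This proves the first half of (5.3).

Summing (4.6) and (4.7) over $k$ gives
$$\sum_{k\ge1}\ell_k(eK)^{-p_k}\le\mathbf EN(\theta/K)\le1+e\sum_{k\ge1}\ell_kK^{-p_k}.$$
In view of (2.1), the second half of (5.3) follows in the same way.

By Lemma 3.3(a) and (4.4), $C_{GN}\le8\alpha\le8e\,C_{TG}$. Also $C_{TG}\le C_{TN}\le C_{TG}C_{GN}$. This proves (5.4).

For the last assertion take $h(p)=w^2(p-1)^2/16$ with $w\ge1$. Then $g(y)=y+4y^2/w^2$ for $y\ge0$, and
$$y_k=(k-1)w,\qquad p_k=1+4(2k-1)/w,\qquad\ell_k=p_kw.$$
Thus $\alpha\le2w$. Fix $\varepsilon\in(0,1)$ and put $K=w^{2-\varepsilon}$. For $k\le\varepsilon w/32$ we have $p_k\le1+\varepsilon/4$, and hence $\ell_kK^{-p_k}\ge w^{-1+\varepsilon/2}$. The sum of these terms tends to infinity with $w$. So for large $w$ we get $C_{TN}\ge w^{2-\varepsilon}/e$, while $C_{TG}\le24e\,w$. ∎

**Theorem 5.3.** *Let $\psi\in\Psi$. The space $G\psi$ coincides with some Orlicz space if and only if (3.6) holds. More precisely, exactly one of the following cases occurs.*

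*I. Condition (3.5) holds. Then (3.6) holds and $L_N=G\psi=\mathcal T_N$.*

*II. Condition (3.6) holds and (3.5) fails. Then $L_N=G\psi$, and $G\psi$ is not a tail class.*

*III. Condition (3.6) fails. Then $G\psi$ is neither an Orlicz space nor a tail class.*

*If $b<\infty$, case II occurs when $G\psi=L_b$, and case III occurs otherwise.*

**Proof.** By Lemma 3.3, (3.5) implies (3.6). By (5.3), Lemma 3.3(c) and the continuity of inclusions, $G\psi=L_N$ if and only if (3.6) holds.

Suppose $G\psi=L_\Phi$ for a left-continuous Young function $\Phi$. The two norms are then equivalent, with some constant $C$. The r.v. $v\mathbf 1_A$ lies in the unit ball of $G\psi$ exactly when $N(v)\mathbf P(A)\le1$. It lies in the unit ball of $L_\Phi$ exactly when $\Phi(v)\mathbf P(A)\le1$. Therefore
$$\Phi(v/C)\le\max(1,N(v)),\qquad N(v/C)\le\max(1,\Phi(v)),$$
and $L_\Phi=L_N$. Together with Corollary 4.3, this proves I–III.

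Let $b<\infty$. Then (3.5) fails, and (3.6) says that there are finitely many blocks. In that case $N$ is comparable to a power $u^r$ on the last block. Since $g(y)/y\to b$, we have $r=b$, and so $G\psi=L_N=L_b$. Conversely, $L_b$ is an Orlicz space. ∎

By (5.4), the tail bound (1.2) implies $\xi\in L_N$ exactly under (3.5). Thus the conclusion of [10, Proposition 5.2] holds up to doubly exponential growth of $\bar\psi$, and not beyond.

**Example 5.1.** In Example 4.1 we had $y_k\sim k^4$. By Theorem 5.1, the expectations
$$\mathbf E\Big[|\xi|^b\,e^{-2\sqrt{\ln|\xi|}}\,(\ln|\xi|)^{-s};\ |\xi|\ge e\Big]$$
are bounded on the unit ball of that space if and only if $s>1/4$.

**Counterexample 5.1.** For $h(p)=e^{p^2}-e$, the space $G\psi$ is not an Orlicz space. Indeed, the affine function $a(p)=py_{k+1}-g(y_{k+1})$ lies below $h=g^*$. For $j=k,k+1$, the inequality $g\ge\lambda_j$ gives
$$h(p_j)\le p_jy_{k+1}-\lambda_j(y_{k+1})=a(p_j)+1.$$
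So the chord of $h$ over $[p_k,p_{k+1}]$ exceeds $h$ by at most $1$. Since $h''$ increases, $(p_{k+1}-p_k)^2h''(p_k)\le8$, and therefore $p_{k+1}-p_k\le2e^{-p_k^2/2}$. As $p_k\to\infty$, we get $n(p+2)\ge\frac12e^{p^2/2}$ for large $p$. This is case III.

Now replace $h$ by its linear interpolation at the integers. Condition (3.5) still fails. But now $N(u)=\sup_{j\in\mathbb N}u^je^{-h(j)}$, so $\|\xi\|_G\le1$ implies $\mathbf EN(|\xi|/2)\le\sum_{j\ge1}2^{-j}=1$. This is case II, although the two generating functions agree at every integer.

## 6. Main results: random vectors.

Vectors under Cramér's condition were treated in [9]. Estimates for multivariate Laplace integrals are given in [8]. Here we extend criterion (3.5) to mixed moments.

For $p,u\in[0,\infty)^d$ write $|p|=\sum_jp_j$ and $u^p=\prod_ju_j^{p_j}$, with $0^0=1$. In this section subscripts denote coordinates, and $e_j$ are the coordinate vectors. Let
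$$\mathcal P=\big(\{0\}\cup[1,\infty)\big)^d\setminus\{0\}.$$
Let $h:[0,\infty)^d\to[0,\infty]$ be convex and lower semicontinuous. Assume $h(0)=h(e_j)=0$ and $h(re_j)/r\to\infty$ as $r\to\infty$, for each $j$. Put $N(u)=\sup_{p\in\mathcal P}u^pe^{-h(p)}$.

We consider random vectors with nonnegative coordinates that satisfy
$$\mathbf P(\xi_1\ge u_1,\dots,\xi_d\ge u_d)\le1/N(u),\qquad u\in[0,\infty)^d.\tag{6.1}$$
By Markov's inequality, (6.1) follows from the bounds $\mathbf E\xi^p\le e^{h(p)}$, $p\in\mathcal P$.

**Theorem 6.1.** *For such $h$ the following are equivalent.*

*(a) Every vector satisfying (6.1) has $\mathbf E\xi^p\le K^{|p|}e^{h(p)}$ for some $K$ and all $p\in\mathcal P$.*

*(b) Every vector satisfying (6.1) has $\mathbf EN(\xi/K)\le1$ for some $K$.*

*(c) There is $C\ge1$ such that $h(re_j)\le C^r$ for all $r\ge1$ and all $j$.*

*Under (c), the constant $K$ can be chosen to depend only on $C$ and $d$.*

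**Proof.** Clearly (b) implies (a).

Assume (a). Let $\theta$ be the r.v. of Section 2 built from the function $r\mapsto h(re_j)$. The vector $\theta e_j$ satisfies (6.1). So $\theta$ belongs to the corresponding GLS, and (c) follows from (4.4) and Lemma 3.3(b).

Assume (c). By convexity, $0\le h(p)\le C^{|p|}$ on $[0,\infty)^d$. We first bound the moments. Fix $p\in\mathcal P$, and put $J=\{j:p_j>0\}$ and $H=C^{2|p|}$. For $y\in\mathbb R^J$ let $F(y)=\mathbf P(\xi_j\ge e^{y_j},\ j\in J)$.

By (6.1), $F(y)\le e^{h(q)-\langle q,y\rangle}$ for every $q\in\mathcal P\cup\{0\}$ supported in $J$. Take first $q=p$, and then $q_j=2p_j\mathbf 1\{y_j>0\}$. Using $\min(1,x)\le x^{1/H}$, we obtain
$$e^{\langle p,y\rangle-h(p)}F(y)\le\min\Big(1,\ e^{H-\sum_Jp_j|y_j|}\Big)\le e^{1-\sum_Jp_j|y_j|/H}.$$
Hence, with $K_1=e(2C^2)^d$,
$$\mathbf E\xi^p=\prod_{j\in J}p_j\int_{\mathbb R^J}e^{\langle p,y\rangle}F(y)\,dy\le e(2H)^de^{h(p)}\le K_1^{|p|}e^{h(p)}.\tag{6.2}$$

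We now discretize the supremum that defines $N$. For an integer $i\ge1$ put $m_i=\lceil C^{i+d+1}\rceil$ and
$$Q_i=\{q\in\mathcal P\cap m_i^{-1}\mathbb Z^d:\ i-d\le|q|\le i+d+1\}.$$
Then $\#Q_i\le C_1^{\,i}$ for some $C_1=C_1(C,d)$. On $Q_i$ we have $|q|\ge\max(1,i-d)\ge i/(d+1)$.

Fix $u$, and let $p\in\mathcal P$ with $i\le|p|<i+1$. Round each nonzero $p_j$ to the grid $m_i^{-1}\mathbb Z$, upward if $u_j\ge1$ and downward otherwise. The resulting point $q$ lies in $Q_i$, and $u^p\le u^q$.

The point $p'=p+m_i(q-p)$ has nonnegative coordinates, and $|p'|\le i+d+1$. By convexity,
$$h(q)\le(1-1/m_i)h(p)+h(p')/m_i\le h(p)+1.$$
It follows that $N(u)\le e\sum_i\sum_{q\in Q_i}u^qe^{-h(q)}$. By (6.2), for $K\ge K_1$,
$$\mathbf EN(\xi/K)\le e\sum_{i\ge1}C_1^{\,i}\,(K_1/K)^{i/(d+1)}.$$
The right side is at most $1$ for a sufficiently large $K=K(C,d)$. This proves (b). ∎

## 7. Concluding remarks.

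**A.** Theorem 4.1 answers the question about finite support in [10, Section 6]. By Corollary 4.3, no pointwise tail bound can do so.

**B.** We do not claim that the absolute constants in (4.1), (4.4), (5.1) and (5.3) are the best possible.

**C.** The block construction is one-dimensional. For vectors we have extended only the criterion for case I. Analogues of Theorems 4.1 and 5.1 and of criterion (3.6) are not proved here.
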